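# The Trade-off Between Tuning and Risk for Convex Derivative-Magnitude Penalties under Misspecified Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** A total-variation penalty of order $k$ has slow guarantees when the regression function has bounded variation only of order $m<k$. We determine how much can be recovered by redesigning the penalty and tuning it more extensively. We allow every convex penalty that is monotone in the magnitude of the $k$th derivative, including spatially varying and nonseparable ones. The design is equally spaced, the noise is Gaussian, and the loss is in-sample squared error. With a list of $e^B$ such penalties, $1\le B\le n^{1/(2m+1)}$, the best worst-case risk has order

$$n^{-2k(2m-1)/(4km-1)}\,B^{-2(k-m)/(4km-1)}.$$

The lower bound holds even if an oracle selects the penalty after seeing the data, and a validation rule attains it. For $q\ge2$ continuous penalty weights whose nonzero values differ by factors of at most $e^n$, the same formula holds with $B=q\log n$. Thus order $n^{1/(2m+1)}/\log n$ such tuning parameters are necessary and sufficient for the minimax rate. This remains true for $L_d$-Sobolev classes with $d<2k/(k+m)$, whereas one parameter suffices for $d\ge 2k/(k+m)$.

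*Key words and phrases:* Convex penalty, lower bound, misspecification, spatial adaptation, total variation, tuning parameters.

## 1. Introduction

Consider the regression model

$$y_i=f^*(i/n)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with independent $N(0,1)$ errors, and estimate $f^*$ by minimizing

$$\tfrac12\|y-f\|_n^2+P(f). \tag{1.2}$$

Here $\|\cdot\|_n$ is the root mean square over the design, and all tuning parameters are absorbed in $P$. A standard choice is $P=\lambda P_k$, where $P_k(f)$ is the total variation of $f^{(k-1)}$. It attains the minimax rate $n^{-2k/(2k+1)}$ when $P_k(f^*)$ is bounded (Mammen and van de Geer (1997)).

Simon and Shojaie (2021) studied this estimator when only $P_m(f^*)$ is bounded, for some $m<k$; their $l+1$ is our $m$. They obtained the rate $n^{-2k/(4k-1)}$ for $m=1$, and suggested that their bound for $m\ge2$ could be improved. Bannick and Simon (2023) made that improvement, proving the upper bound

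$$n^{-2k(2m-1)/(4km-1)}. \tag{1.3}$$

This lies strictly between the minimax rate $n^{-2m/(2m+1)}$ and the best rate of a linear smoother, $n^{-(2m-1)/(2m)}$ (Donoho and Johnstone (1998); Tibshirani (2014)).

When a function is locally rougher than the penalty expects, a common response is to keep the order $k$ and make the penalty more flexible. For example, the smoothing parameter may vary with location (Ruppert and Carroll (2000); Pintore, Speckman and Holmes (2006); Wang, Du and Shen (2013)). We ask how far such changes can improve (1.3), and how much tuning a given improvement requires.

We answer this, up to constants, for all convex penalties that are monotone in $|f^{(k)}|$. Put $B_n=n^{1/(2m+1)}$. If the penalty may be selected from $e^B$ candidates, the best worst-case risk over $\{P_m\le1\}$ has order

$$\rho_n(B)=\frac Bn\left(\frac{n}{B^{2m+1}}\right)^{\gamma},\qquad \gamma=\frac{2k-1}{4km-1},\qquad 1\le B\le B_n. \tag{1.4}$$

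At $B=1$ this is (1.3), so no single penalty in the class has a better rate than ordinary total variation. Polynomially many candidates gain only a power of $\log n$. The minimax rate is reached only when $B$ has order $B_n$, and this order is the same for every $k>m$.

Lower bounds over classes of penalties are known in sparse linear regression. Zhang, Wainwright and Jordan (2017) construct a design on which convex coordinate-separable penalties have slow rates for every value of a scalar multiplier. Celentano and Montanari (2022) establish barriers for convex penalties under Gaussian designs. Bellec (2018) bounds the error of a seminorm-penalized estimator from below by its fit to pure noise. We also start from that fit, but we use the locations at which its summed residuals are large. Upper bounds for oversmoothing penalties in Banach spaces are given by Miller and Hohage (2022). To our knowledge, the trade-off (1.4), and the inequality behind its lower bound, are new.

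## 2. Framework

Fix integers $1\le m<k$. Let $\mathcal F_k$ consist of the functions on $[0,1]$ whose distributional derivative $f^{(k)}$ is a finite signed measure on $(0,1)$. Then $P_k(f)=|f^{(k)}|((0,1))$. We use versions that are right-continuous and are continuous at $1$. A function is identified with its vector of design values inside $\|\cdot\|_n$, the Euclidean norm $\|\cdot\|$, and the Euclidean inner product.

A **magnitude penalty** of order $k$ is a convex map $P:\mathcal F_k\to[0,\infty]$ with $P(0)=0$ and

$$P(g)\le P(f)\quad\text{whenever}\quad |g^{(k)}|\le|f^{(k)}|\ \text{as measures}. \tag{2.1}$$

The penalty may depend on $n$. Examples include weighted total variation, weighted Sobolev seminorms and their squares, and bounds on $|f^{(k)}|$. Ridge, group-lasso and sorted-$\ell_1$ penalties on the knot coefficients of a spline of degree $k-1$ are also included. The class is closed under nonnegative linear combinations.

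To avoid existence assumptions, let $R$ be the lower semicontinuous hull of

$$\theta\mapsto n\inf\{P(f): f(i/n)=\theta_i\text{ for all }i\},$$

and define

$$\hat f_P(y)=\operatorname*{argmin}_{\theta\in\mathbb R^n}\ \tfrac12\|y-\theta\|^2+R(\theta). \tag{2.2}$$

This is the fitted vector of every minimizer of (1.2). More generally, it is the limit of the fitted vectors along every minimizing sequence.

The lower bound has two components.

i) A penalty that suppresses noise must, on a positive fraction of the domain, resist fitting a narrow bump.

ii) Different penalties may resist in different places. However, $e^B$ of them cannot accommodate a random placement of a large multiple of $B$ bumps.

### 2.1. Illustrative example

Here is the calculation for $k=2$ and $m=1$, stated informally. An estimator with risk $\rho$ cannot follow the noise over typical stretches much shorter than $H=1/\rho$ observations. Its twice-summed residuals therefore have size at least $H^{3/2}$ in many places.

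Now add $J$ boxes of height $1/J$, each covering $\ell$ observations. Their squared Euclidean norm is $\ell/J$. If this is a large multiple of $n\rho$, the estimator must reproduce most of them. Doing so requires second differences of each sign with total size about $1/\ell$.

Lemma 1 below bounds the product of these two sizes by the squared norm of the added signal, so $H^{3/2}/\ell\lesssim\ell/J$. Substituting $\ell\asymp Jn\rho$ gives $\rho\gtrsim n^{-4/7}J^{-2/7}$, which is (1.4).

### 2.2. A sign-reversal inequality

Let $D:\mathbb R^n\to\mathbb R^{n-k}$ be the $k$th forward difference matrix. Adding a polynomial of degree less than $k$ does not change a magnitude penalty, so the residual is orthogonal to these polynomials. Hence

$$y-\hat f_P(y)=D^\top v$$

for a unique $v=v_P(y)$. Up to sign, $v$ is the $k$-fold cumulative sum of the residuals. We set $v_j=0$ outside $1\le j\le n-k$.

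**Lemma 1.** *Let $P$ be a magnitude penalty of order $k\ge2$, and let $v=v_P(y)$. Suppose $\phi\in\mathbb R^{n-k}$ satisfies $v_j/\phi_i\le-1$ whenever $\phi_i\ne0$ and $|j-i|<k$. Then, for every $y'\in\mathbb R^n$,*

$$\langle\phi,D\hat f_P(y')\rangle\le\tfrac18\|y'-y\|^2. \tag{2.3}$$

Thus a small change in the data cannot produce large $k$th differences whose signs oppose the original summed residuals. The value of the penalty does not appear in (2.3), which lets us treat all magnitude penalties together.

The next lemma shows that the summed residuals are often large.

**Lemma 2.** *For $k\ge2$, there are $\kappa\in(0,1)$ and $H_0$, depending only on $k$, with the following property. For each integer $H_0\le H\le n/6$, there is an event of probability at least $1-8H/n$ on which every $v$ satisfying*

$$\|\epsilon-D^\top v\|^2\le\kappa n/H$$

*has constant sign and magnitude at least $\kappa H^{k-1/2}$ on each of at least $n/(16H)$ disjoint integer intervals. Each interval lies in $\{H+1,\dots,n-H\}$ and has at least $\kappa H$ points.*

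The proofs are in Sections S.1 and S.2 of the Supplementary Material below.

### 2.3. Measuring the amount of tuning

A family $\mathcal P$ has **complexity at most $B$** if, for every $y$ with $\|y\|_n^2\le2$, it can be partitioned into at most $e^B$ classes within each of which

$$\|\hat f_P(y)-\hat f_{P'}(y)\|_n\le n^{-k}.$$

The partition may depend on $y$. Any list of at most $e^B$ penalties qualifies.

A **$q$-parameter family** consists of the penalties $\sum_{j=1}^q\lambda_jQ_j$, where $Q_1,\dots,Q_q$ are given magnitude penalties. The weights range over all $\lambda\in[0,\infty)^q$ whose nonzero coordinates have ratios at most $e^n$. Their overall scale is unrestricted, and $0\cdot\infty=0$.

**Lemma 3.** *For $n\ge2$, every $q$-parameter family has complexity at most $C_kq\log n$, where $C_k$ depends only on $k$.*

This is proved in Section S.3.

## 3. Rates for Bounded Total-Variation Classes

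Let $\mathcal B_m=\{f\in\mathcal F_m:P_m(f)\le1\}$. We assess a family by its oracle risk,

$$\mathcal R_n(\mathcal P)=\sup_{f^*\in\mathcal B_m}\mathrm E\inf_{P\in\mathcal P}\|\hat f_P(y)-f^*\|_n^2 .$$

Since the infimum is inside the expectation, a lower bound on $\mathcal R_n$ applies to every rule for choosing $P$ from $\mathcal P$.

### 3.1. A lower bound for every family

**Theorem 1.** *Let $1\le m<k$ and $L\ge1$. There are $c>0$ and $n_0$, depending only on $k,m,L$, such that the following holds for $n\ge n_0$ and $1\le B\le B_n$. If $\mathcal P$ is a family of magnitude penalties of order $k$ with complexity at most $LB$, then some $f^*\in\mathcal B_m$ satisfies*

$$\Pr\left\{\inf_{P\in\mathcal P}\|\hat f_P(y)-f^*\|_n^2\ge c\,\rho_n(B)\right\}\ge0.9 .$$

*The function can be taken to be a spline of degree $m-1$ with at most $B/c$ knots.*

For $m=1$ and a single penalty, the difficult function is therefore a step function with a bounded number of jumps. The proof is in Section S.4. It also covers discrete penalties $\Phi(D\theta)$, where $\Phi\ge0$ is convex, vanishes at zero, and is even in each coordinate. Weighted trend filtering is one example.

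### 3.2. A family that attains the bound

Divide the design into $J$ consecutive blocks whose sizes differ by at most one. Let $I_b$ be the open interval between the first and last points of block $b$, and set

$$P_\lambda(f)=\sum_{b=1}^J\lambda_b\,|f^{(k)}|(I_b). \tag{3.1}$$

The gaps between blocks are unpenalized, so this amounts to a separate total-variation fit on each block. For $J=1$, the fitted values are those of the ordinary penalty $\lambda P_k$.

**Theorem 2.** *Let $1\le m<k$. There are $C$ and $n_0$, depending only on $k,m$, such that the following holds for $n\ge n_0$ and each integer $1\le J\le B_n$. There is a list $\mathcal L_J$ of at most $4^{J-1}$ weight vectors for which*

$$\sup_{f^*\in\mathcal B_m}\ \min_{\lambda\in\mathcal L_J}\mathrm E\|\hat f_{P_\lambda}(y)-f^*\|_n^2\le C\rho_n(J).$$

*The same risk bound holds when $\lambda\in\mathcal L_J$ is selected from the data by a randomized validation rule.*

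The main idea is that the weights need only record how the variation of $f^*$ is divided among the blocks, in units of $1/J$. There are only exponentially many such divisions. Details are in Section S.5.

**Corollary 1.** *Let $1\le m<k$, and let all penalties be magnitude penalties of order $k$. For large $n$, with constants depending only on $k,m$,*

$$\inf_{|\mathcal P|\le e^B}\mathcal R_n(\mathcal P)\asymp\rho_n(B),\qquad 1\le B\le B_n, \tag{3.2}$$

*and*

$$\inf_{q\text{-parameter families }\mathcal P}\mathcal R_n(\mathcal P)\asymp\rho_n(q\log n),\qquad 2\le q\le B_n/\log n. \tag{3.3}$$

*The lower bound in (3.3) also holds for $q=1$. Both upper bounds are attained with data-driven selection.*

The family (3.1) with $q$ blocks attains $\rho_n(q)$. The further logarithmic gain in (3.3) comes from an artificial construction, given in Section S.6, whose purpose is to show that the lower bound cannot be raised.

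### 3.3. A comparison of rates

The table gives three cases of (1.4).

| $(k,m)$ | Simon–Shojaie bound | Best rate with $e^B$ penalties | Minimax rate | Order of $B$ needed for it |
|---|---|---|---|---|
| $(2,1)$ | $n^{-4/7}$ | $n^{-4/7}B^{-2/7}$ | $n^{-2/3}$ | $n^{1/3}$ |
| $(3,1)$ | $n^{-6/11}$ | $n^{-6/11}B^{-4/11}$ | $n^{-2/3}$ | $n^{1/3}$ |
| $(3,2)$ | $n^{-3/4}$ | $n^{-18/23}B^{-2/23}$ | $n^{-4/5}$ | $n^{1/5}$ |

As a worst-case bound, (1.3) is sharp for deterministic $\lambda$, and sharp up to a power of $\log n$ for data-dependent $\lambda$. More generally, no $q$-parameter family with $q=n^{o(1)}$ improves its exponent. The minimax rate requires $q\gtrsim n^{1/(2m+1)}/\log n$, and this many parameters suffice.

## 4. Rates for Sobolev Classes

For $1<d<\infty$, let $\mathcal B_m^d=\{f:\|f^{(m)}\|_{L_d[0,1]}\le1\}$, and write $\mathcal B_m^1=\mathcal B_m$. All these classes have minimax rate $n^{-2m/(2m+1)}$. Define

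$$d^*=\frac{2k}{k+m},\qquad s=m+\frac12-\frac1d,\qquad \gamma=\frac{2k-1}{2k-1+4ks}. \tag{4.1}$$

For $d=1$, this $\gamma$ agrees with (1.4).

**Theorem 3.** *Let $1\le m<k$.*

*(a) For $1<d\le d^*$, Theorems 1 and 2 and Corollary 1 hold with $\mathcal B_m^d$ in place of $\mathcal B_m$, and with $\gamma$ from (4.1) in $\rho_n$. The constants may also depend on $d$, and the spline in Theorem 1 has degree $m$.*

*(b) For $d\ge d^*$, the penalty $\lambda P_k$ with a suitable deterministic $\lambda$ has risk $O(n^{-2m/(2m+1)})$ uniformly over $\mathcal B_m^d$.*

Part (b) follows from (a) with $J=1$ and $d=d^*$, because then $\gamma=1/(2m+1)$ and the balls shrink as $d$ increases. The index $d^*$ also appears as a sufficient integrability condition for Besov penalties in Miller and Hohage (2022, Remark 3.4).

For every $d<d^*$ we have $\gamma>1/(2m+1)$, so $\rho_n(B)$ decreases as a power of $B$. The number of tuning parameters needed for the minimax rate therefore jumps at $d^*$, from one to order $n^{1/(2m+1)}/\log n$.

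## 5. Discussion

Among convex magnitude penalties of a given order, the best rate under misspecification is determined by the amount of tuning. For a list of given length, blockwise total variation is already optimal up to constants.

Condition (2.1) cannot be dropped. The correctly specified penalty $P_m$ is convex and attains the minimax rate, but it is sensitive to cancellation in $f^{(k)}$. Procedures that estimate an entire weight function from a pilot fit (Storlie, Bondell and Reich (2010)) can have complexity above $B_n$, so Theorem 1 does not exclude their being minimax.

Our results concern worst-case, in-sample risk on an equally spaced design, and the difficult function depends on $n$ and on the family. For exactly one continuous parameter, we place the best risk only between the orders $\rho_n(\log n)$ and $\rho_n(1)$.

## Supplementary Material

We treat all $1\le d\le d^*$ together, with $s$ and $\gamma$ as in (4.1). This also proves Theorem 3(a). For $d=1$, $\|f^{(m)}\|_d$ means the total mass of $|f^{(m)}|$. The letters $c,C$ denote constants that may change between appearances. Since $s\ge1/2$ and $k\ge2$,

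$$\frac1{2m+1}\le\gamma<\frac12,\qquad \frac{2k\gamma}{2k-1}\le\frac47,\qquad \frac1\gamma=1+\frac{4ks}{2k-1}. \tag{S.1}$$

For $\hat\theta=\hat f_P(y)$ and $u=y-\hat\theta$, optimality in (2.2) gives

$$R(\hat\theta)+\langle u,\theta-\hat\theta\rangle\le R(\theta)\quad\text{for all }\theta. \tag{S.2}$$

Let $\hat\theta',u'$ correspond to $y'$. Adding two such inequalities gives $\langle u'-u,\hat\theta'-\hat\theta\rangle\ge0$. Thus both the fit and the residual are 1-Lipschitz in $y$. In particular, the oracle loss is measurable.

### S.1. Proof of Lemma 1

Let $\beta$ be the cardinal B-spline of degree $k-1$. It is continuous, positive on $(0,k)$ and zero elsewhere, and its integer translates sum to one. The Peano formula for differences is

$$(Df)_i=n^{1-k}\int\beta(nt-i)\,f^{(k)}(dt).$$

Put $w(t)=\sum_iv_i\beta(nt-i)$ and $z(t)=\sum_i\phi_i\beta(nt-i)$.

Suppose $\phi_i\beta(nt-i)\ne0$. Then $w(t)$ is a convex combination of values $v_j$ with $|j-i|<k$, so $w(t)/\phi_i\le-1$. This holds for every $i$ contributing to $z(t)$, and hence $z(t)/w(t)\in[-1,0]$. If no $i$ contributes, then $z(t)=0$. It follows that $w+2z=\sigma w$ for a Borel function $\sigma$ with $|\sigma|\le1$.

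Given $f\in\mathcal F_k$, choose $\tilde f$ with $\tilde f^{(k)}=\sigma f^{(k)}$. By (2.1) and the Peano formula,

$$P(\tilde f)\le P(f),\qquad \langle u,\tilde f\rangle=\langle u,f\rangle+2\langle\phi,Df\rangle.$$

Applying (S.2) to $\tilde f$ gives

$$R(\hat\theta)+\langle u,f-\hat\theta\rangle+2\langle\phi,Df\rangle\le nP(f).$$

The left side is an affine function of the design values of $f$, so it is also a minorant of $R$. Evaluate it at $\hat\theta'$, and add the inequality $R(\hat\theta')+\langle u',\hat\theta-\hat\theta'\rangle\le R(\hat\theta)$. This yields

$$2\langle\phi,D\hat\theta'\rangle\le\langle u'-u,\hat\theta'-\hat\theta\rangle\le\tfrac14\|y'-y\|^2 .$$

The last step holds because the two vectors in the inner product sum to $y'-y$. ∎

For the discrete penalties of Section 3.1, $\Phi$ is nondecreasing in the absolute value of each coordinate. The same proof applies, using $|v_i+2\phi_i|\le|v_i|$ and the surjectivity of $D$.

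### S.2. Proof of Lemma 2

Use the cells $\{jH+1,\dots,(j+1)H\}$ for $1\le j\le T$, where $T=\lfloor n/H\rfloor-2\ge n/(2H)$. Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$. For the $j$th cell $I$, let $\varphi^I_i=\varphi(i/H-j)$. When $H$ is large, $D\varphi^I$ is supported in $I$, and

$$\|\varphi^I\|\ge\sqrt H/2,\qquad \|D\varphi^I\|_1\le CH^{1-k}.$$

Call $I$ *typical* if $|\langle\epsilon,\varphi^I\rangle|\ge\|\varphi^I\|/2$ and all initial partial sums of $\epsilon$ on $I$ are at most $4\sqrt H$ in absolute value. By Kolmogorov's maximal inequality, this has probability at least $0.6-1/16>1/2$. The cells are independent. By Chebyshev's inequality, at least $T/4\ge n/(8H)$ of them are typical, except with probability at most $4/T\le8H/n$.

Work on this event, and put $u=D^\top v$. If $\kappa\le1/256$, then $\epsilon-u$ has norm exceeding $1/4$ on at most $n/(16H)$ cells. So at least $n/(16H)$ typical cells remain. On each of these, $|\langle u,\varphi^I\rangle|\ge\|\varphi^I\|/4$. Since $\langle u,\varphi^I\rangle=\langle v,D\varphi^I\rangle$, we obtain

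$$M_I:=\max_I|v|\ge cH^{k-1/2}.$$

The initial partial sums of $u$ on such a cell are bounded by $5\sqrt H$. Write $\Delta$ for the first difference, so that $(\Delta^kv)_i=(-1)^ku_{i+k}$. Let $\pi$ be the polynomial of degree less than $k$ that agrees with $v$ at the first $k$ points of $I$. Within $I$, we then have $|\Delta^{k-1}(v-\pi)|\le10\sqrt H$. As $k\ge2$, repeated summation gives

$$|\Delta(v-\pi)|\le10H^{k-3/2},\qquad |v-\pi|\le10H^{k-1/2}.$$

Thus $\max_I|\pi|\le CM_I$. Rescaling and equivalence of norms on polynomials give $|\Delta\pi|\le CM_I/H$, and so $|\Delta v|\le CM_I/H$ within $I$.

Consequently, some subinterval of $I$ containing a maximizer of $|v|$ has at least $cH$ points, and on it $v$ has constant sign and $|v|\ge M_I/2$. Taking $\kappa$ small completes the proof. ∎

### S.3. Proof of Lemma 3

Fix $y$ with $\|y\|_n^2\le2$, and put $\xi=n^{-2k}/18$. Give $\lambda=0$ its own class. Otherwise write $\lambda=t\omega$, where $t=\max_j\lambda_j$ and $\omega_j\in\{0\}\cup[e^{-n},1]$. Round each nonzero $\omega_j$ up to an integer power of $1+\xi$. There are at most $(2+2n/\xi)^q$ rounded vectors.

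The rounded penalty satisfies $R\le\bar R\le(1+\xi)R$. Let $\Psi,\bar\Psi$ be the two objectives in (2.2), with minimizers $\hat\theta,\bar\theta$. By strong convexity,

$$\tfrac12\|\bar\theta-\hat\theta\|^2\le\Psi(\bar\theta)-\Psi(\hat\theta)\le\bar\Psi(\hat\theta)-\Psi(\hat\theta)\le\xi R(\hat\theta)\le\tfrac{\xi}{2}\|y\|^2 .$$

Rounding therefore moves the fit by at most $\sqrt{2\xi}$ in $\|\cdot\|_n$.

Now fix a rounded vector, with associated function $R_1$, and let $\theta_t$ be the fit for $tR_1$. For $t<t'$, comparing the two objectives gives $R_1(\theta_{t'})\le R_1(\theta_t)$. By (S.2), $\langle y-\theta_t,\theta_{t'}-\theta_t\rangle\le0$, and hence

$$\|\theta_{t'}-\theta_t\|_n^2\le\|y-\theta_{t'}\|_n^2-\|y-\theta_t\|_n^2 .$$

These squared residual norms lie in $[0,2]$. Divide that range into at most $1+1/\xi$ bins of length $2\xi$, and classify $\lambda$ by its rounded vector and its bin. The fits in each class have diameter at most $3\sqrt{2\xi}=n^{-k}$. The logarithm of the number of classes is at most $C_kq\log n$. ∎

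### S.4. Proof of Theorem 1

**Step 1: scales.** Write $\rho=\rho_n(B)$ and

$$A=n\rho/B=(n/B^{2m+1})^\gamma\ge1.$$

With $\kappa$ from Lemma 2, set

$$p=\kappa/32,\qquad K=8L/p^2,\qquad c_0=\min\{\kappa/4,\,1/(4K)\},$$

$$H=\lfloor1/\rho\rfloor,\qquad \ell=\lfloor c_0HA^{-1/(2k-1)}\rfloor,\qquad J=\lceil KB\rceil,\qquad a^2=\eta n\rho/J .$$

The small constant $\eta>0$ is chosen last. Note that $a^2\le\eta A$.

By (S.1), $n^{-2m/(2m+1)}\le\rho\le n^{-1/2}$, and

$$\ell\asymp(n/B)A^{-2k/(2k-1)}\ge(n/B)^{3/7}.$$

Thus $H$, $n/H$ and $\ell$ tend to infinity, uniformly in $B$.

Define windows $W_j=\{j\ell+1,\dots,(j+1)\ell\}$ for $0\le j<\lfloor n/\ell\rfloor$. There are at least $n/(2\ell)\ge B/(2c_0)\ge J$ of them.

**Step 2: the signals.** Let $G$ be a B-spline with simple knots and compact support in $(0,1)$, scaled so that $\int G^2=1$. Its degree is $m-1$ if $d=1$, and $m$ otherwise. Put

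$$g_j(x)=\ell^{-1/2}G(nx/\ell-j),\qquad f_S=a\sum_{j\in S}g_j,$$

where $S$ is a uniformly random set of $J$ windows, independent of $\epsilon$. For large $n$, $\|f_S\|^2\le2a^2J$. The supports are disjoint, so (S.1) gives

$$\|f_S^{(m)}\|_d^2=Ca^2J^{2/d}n^{2m-2/d}\ell^{-2s}\le C\eta\,A^{1/\gamma}B^{2m+1}/n=C\eta .$$

The constant does not depend on $\eta$. Hence $f_S\in\mathcal B_m^d$ for small $\eta$. It has $O(B)$ knots.

**Step 3: test vectors of either sign.** Since $G$ is not a polynomial, there is $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1/2$ and

$$\alpha:=(-1)^k\int G\psi^{(k)}>0.$$

Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, equal to one near the supports of $G$ and $\psi$. Then $\psi_+=\psi+\chi/2$ takes values in $[0,1]$, and $\psi_-=\psi-\chi/2$ takes values in $[-1,0]$. Both satisfy $(-1)^k\int G\psi_\pm^{(k)}=\alpha$.

Let $\psi_{j,\pm}$ have entries $\psi_\pm(i/\ell-j)$. For large $n$, its support is more than $k$ points from the ends of $W_j$, so $D^\top\psi_{j,\pm}$ is supported in $W_j$. Convergence of Riemann sums gives

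$$\langle D^\top\psi_{j,\pm},g_j\rangle\ge\tfrac\alpha2\,\ell^{1/2-k},\qquad \|D^\top\psi_{j,\pm}\|\le C_1\ell^{1/2-k}. \tag{S.3}$$

**Step 4: a union bound.** Fix $\epsilon$ in the event of Lemma 2, with $\|\epsilon\|_n^2\le2$. These conditions have probability $1-o(1)$. Partition $\mathcal P$ into at most $e^{LB}$ classes using $y=\epsilon$. Call $P$ *quiet* if $\|\hat f_P(\epsilon)\|^2\le\kappa n/H$.

For each class containing a quiet penalty, choose one such penalty $P_0$ and apply Lemma 2 to $v_{P_0}(\epsilon)$. Each resulting interval contains at least $\kappa H/\ell-2\ge\kappa H/(2\ell)$ whole windows. Mark these windows for that class. They form a fraction at least $p$ of all windows.

For any $P$ in the same class, taking $k$ cumulative sums gives

$$\|v_P(\epsilon)-v_{P_0}(\epsilon)\|_\infty\le n^k\|\hat f_P(\epsilon)-\hat f_{P_0}(\epsilon)\|_n\le1 .$$

For large $n$, therefore, $v_P(\epsilon)$ has constant sign and magnitude at least $\Lambda:=\kappa H^{k-1/2}/2$ on each marked window.

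The markings do not depend on $S$. For a sample of size $J$ drawn without replacement, the sample proportion falls below the population proportion by more than $t$ with probability at most $e^{-2Jt^2}$ (Hoeffding (1963)). Take $t=p/2$. With probability at least

$$1-e^{LB-p^2J/2}\ge1-e^{-3},$$

the set $S$ contains at least $pJ/2$ marked windows for every such class. Fix an $S$ with this property.

**Step 5: no penalty fits the signal.** Put $c_1=\min\{1,\alpha p/(8C_1)\}$. Suppose that, for some $P\in\mathcal P$, the error

$$e=\hat f_P(f_S+\epsilon)-f_S$$

satisfies $\|e\|\le c_1a\sqrt J$. The residuals at the data vectors $\epsilon$ and $f_S+\epsilon$ are $\epsilon-\hat f_P(\epsilon)$ and $\epsilon-e$. Since residuals are 1-Lipschitz,

$$\|\hat f_P(\epsilon)\|\le\|e\|+\|f_S\|\le3\sqrt{\eta n\rho}.$$

Thus $P$ is quiet if $9\eta\le\kappa$.

Let $S'$ consist of the windows in $S$ that are marked for the class of $P$. Define $\phi=\Lambda\sum_{j\in S'}\psi_{j,\pm}$, choosing in each window the sign opposite to $v_P(\epsilon)$. Lemma 1 applies with $y=\epsilon$ and $y'=f_S+\epsilon$. Together with (S.3), it gives

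$$\frac{a^2J}4\ge\langle D^\top\phi,f_S+e\rangle\ge\Lambda\ell^{1/2-k}\left(\frac{a\alpha pJ}4-C_1\sqrt J\,\|e\|\right)\ge\Lambda\ell^{1/2-k}\,\frac{a\alpha pJ}8 .$$

But $\Lambda\ell^{1/2-k}\ge\kappa\sqrt A/2$ and $a\le\sqrt{\eta A}$. This is a contradiction when $\sqrt\eta<\kappa\alpha p/4$.

Every $P\in\mathcal P$ therefore has loss at least $c_1^2a^2J/n=c_1^2\eta\rho$. This holds with joint probability at least $(1-o(1))(1-e^{-3})$, which exceeds $0.9$ for large $n$. Averaging over $S$ gives a fixed $S$ with the required property. ∎

### S.5. Proof of Theorem 2

Rescale the domain so that the design points are integers. Functions on adjacent blocks can be joined across the unpenalized gap by Hermite interpolation, so (2.2) separates over blocks. We allow the noise variance to be either one or two.

Consider a block $\{1,\dots,N\}$ with $N\ge16$. Suppose its regression function $f$ satisfies

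$$\|f^{(m)}\|_d\le2^s\nu^{1/2}N^{-s}\quad\text{for some }1\le\nu\le8N. \tag{S.4}$$

Put $A=\nu^\gamma$ and $\ell=NA^{-2k/(2k-1)}$. By (S.1), $\ell\ge1$, so $A\le N$. Also $\nu^{1/2}N^{-s}=A^{1/2}\ell^{-s}$. Steps 1 and 2 show that minimizing $\frac12\|y-g\|^2+\lambda P_k(g)$ on this block, with

$$\lambda=C_2(N/A)^{k-1/2}=C_2A^{1/2}\ell^{k-1/2}$$

for a suitable $C_2$, gives

$$\mathrm E\|\hat\theta-f\|^2\le CA. \tag{S.5}$$

**Step 1: the noise.** We use a piecewise-polynomial multiresolution, as in Alpert (1993). At level $j$, partition the block by the $2^j$ equal half-open subintervals of $(0,N]$. Let $E_j$ be the space of vectors that are polynomials of degree less than $k$ on each part. Start at the level $j_0$ with $2^{j_0}\le A<2^{j_0+1}$. Stop at the first level $j_1$ with $2^{j_1}\ge N$, where $E_{j_1}=\mathbb R^N$.

For $j_0\le j<j_1$, the space $E_{j+1}\ominus E_j$ is an orthogonal sum of spaces of dimension at most $2k$, one for each part $I$ at level $j$. Write $\Pi_I$ for their projections, and $\Pi_0$ for the projection onto $E_{j_0}$. Taylor's formula on each part gives

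$$\sum_{I\text{ at level }j}\|\Pi_Ig\|\le C(N2^{-j})^{k-1/2}P_k(g).$$

Set $t_j=2^{j-j_0}$ and

$$Z^2=\|\Pi_0\epsilon\|^2+\sum_j\sum_{I\text{ at level }j}(\|\Pi_I\epsilon\|-t_j)_+^2 .$$

Since $(x-t)_+^2\le x^4/t^2$, we have $\mathrm EZ^2\le C2^{j_0}+C\sum_{j\ge j_0}2^jt_j^{-2}\le CA$. The series $\sum_{j\ge j_0}t_j^{3/2-k}$ converges because $k\ge2$. By Cauchy–Schwarz, for $C_2$ large enough,

$$\langle\epsilon,g\rangle\le Z\|g\|+\sum_jt_j\sum_I\|\Pi_Ig\|\le Z\|g\|+\lambda P_k(g).$$

The same bound holds with $P_k$ replaced by its infimum $\bar P$ over interpolants, which is a finite seminorm on $\mathbb R^N$.

For any $g$, (S.2) gives the basic inequality of Simon and Shojaie (2021, Lemma 1):

$$\|\hat\theta-f\|^2+\|\hat\theta-g\|^2\le\|g-f\|^2+2\langle\epsilon,\hat\theta-g\rangle+2\lambda\bar P(g)-2\lambda\bar P(\hat\theta).$$

Applying the noise bound to $\hat\theta-g$ yields

$$\|\hat\theta-f\|^2\le\|g-f\|^2+4\lambda P_k(g)+Z^2. \tag{S.6}$$

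**Step 2: a representative.** Following Bannick and Simon (2023), we smooth with a higher-order kernel. Let $\mathcal K\in C_c^\infty(-1,1)$ have integral one and vanishing moments of orders $1,\dots,m-1$. Put $\tau(x)=x^{m-1}1\{x\ge0\}/(m-1)!$, and let $\tau_\delta$ be its convolution with $\delta^{-1}\mathcal K(\cdot/\delta)$. Then

$$|\tau_\delta-\tau|\le C\delta^{m-1}1_{[-\delta,\delta]},\qquad \|\tau_\delta^{(k)}\|_1\le C\delta^{m-k}. \tag{S.7}$$

On the block, $f$ is a polynomial of degree less than $m$ plus $\int\tau(\cdot-t)F(dt)$, where $F=f^{(m)}$. Obtain $g$ by replacing $\tau$ with $\tau_{\delta(t)}$.

For $d=1$, take $\delta(t)=\ell$. The mass of $|F|$ is at most $CA^{1/2}\ell^{1/2-m}$. By (S.7) and Minkowski's inequality,

$$\|g-f\|\le CA^{1/2},\qquad P_k(g)\le CA^{1/2}\ell^{1/2-k}. \tag{S.8}$$

For $1<d\le d^*$, put $h=A^{1/2}\ell^{-m-1/2}$. Condition (S.4) gives $\int(|F|/h)^d\le C\ell$. The part of $F$ where $|F|>h$ has mass at most $Ch\ell=CA^{1/2}\ell^{1/2-m}$, and we treat it as above.

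On the set $U=\{0<|F|\le h\}$, take

$$\delta(t)=\ell\,(h/|F(t)|)^{1/(k+m)}\ge1 .$$

The integral defining $g$ converges because $\delta^{m-1}|F|$ is bounded on $U$. Since $d\le d^*$, we have $\int_U(|F|/h)^{d^*}\le C\ell$. Therefore

$$\int_U\delta^{m-k}|F|=\ell^{m-k}h\int_U(|F|/h)^{d^*}\le CA^{1/2}\ell^{1/2-k},$$

$$\int_U\delta^{2m}F^2=\ell^{2m}h^2\int_U(|F|/h)^{d^*}\le CA .$$

The first estimate bounds the contribution of $U$ to $P_k(g)$.

For the approximation error, take a unit vector $\zeta\in\mathbb R^N$. Let $\zeta^*$ be the Hardy–Littlewood maximal function of $\sum_i|\zeta_i|1_{[i,i+1)}$. The maximal theorem gives $\|\zeta^*\|_{L_2}\le C$. By (S.7), the inner product of $\zeta$ with the error from $U$ is at most

$$C\int_U\delta(t)^{m-1}|F(t)|\sum_{|i-t|\le\delta(t)}|\zeta_i|\,dt\le C\int_U\delta^m|F|\,\zeta^*\le CA^{1/2}.$$

Thus (S.8) holds in this case too. Substituting it into (S.6) proves (S.5).

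**Step 3: the list.** Let $r=(r_1,\dots,r_J)$ range over the positive integer vectors with sum $2J$. There are $\binom{2J-1}{J-1}\le4^{J-1}$ of them. For each $r$, assign block $b$ the weight above, with

$$\nu_b=r_b^{2/d}\,n/J^{2m+1}.$$

Multiplying these weights by $n^{-k}$ converts them to the scale of (3.1), and defines $\mathcal L_J$. The block sizes satisfy $n/(2J)\le N_b\le2n/J$, so $1\le\nu_b\le4n/J\le8N_b$.

Given $f^*\in\mathcal B_m^d$, let $\mu_b$ be the contribution of the closure of $I_b$ to $\|f^{*(m)}\|_d^d$. Since $\sum_b\mu_b\le1$, some $r$ has $r_b\ge J\mu_b$ for every $b$. On the integer scale, the derivative norm on block $b$ is then at most

$$(r_b/J)^{1/d}n^{1/d-m}=\nu_b^{1/2}(n/J)^{-s},$$

which implies (S.4). Let $\lambda^*$ be the corresponding weight vector. Since $2\gamma/d<1$, summing (S.5) gives

$$\mathrm E\|\hat f_{P_{\lambda^*}}-f^*\|^2\le C\sum_b\nu_b^\gamma\le C(n/J^{2m+1})^\gamma\sum_br_b\le Cn\rho_n(J). \tag{S.9}$$

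**Step 4: selection.** We use Gaussian sample splitting, as in Nemirovski (2000). Draw an independent $\xi\sim N(0,I_n)$, and put $y^\pm=y\pm\xi$. These are independent observations of $f^*$ with noise variance two.

Among the vectors $c_\lambda=\hat f_{P_\lambda}(y^+)$, $\lambda\in\mathcal L_J$, let $\tilde f$ be one closest to $y^-$. Then choose $\hat\lambda\in\mathcal L_J$ to minimize $\|\hat f_{P_\lambda}(y)-\tilde f\|$.

Let $\Gamma$ be the largest absolute inner product of $y^--f^*$ with a unit vector in one of the directions $c_\lambda-c_{\lambda^*}$, or zero if all these differences vanish. Given $y^+$, it is a maximum of at most $4^J$ absolute $N(0,2)$ variables. Hence $\mathrm E\Gamma^2\le CJ\le Cn\rho_n(J)$. The choice of $\tilde f$ implies

$$\|\tilde f-f^*\|^2-\|c_{\lambda^*}-f^*\|^2\le2\Gamma\|\tilde f-c_{\lambda^*}\|,$$

so $\|\tilde f-f^*\|\le\|c_{\lambda^*}-f^*\|+2\Gamma$. Finally,

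$$\|\hat f_{P_{\hat\lambda}}(y)-f^*\|\le\|\hat f_{P_{\lambda^*}}(y)-f^*\|+2\|\tilde f-f^*\| .$$

Applying (S.9) at both noise levels completes the proof. ∎

### S.6. Proof of Corollary 1

The lower bounds follow from Theorem 1 and Lemma 3. The upper bound in (3.2) follows from Theorem 2 with $J=\lceil B/2\rceil$, since then $J\le B$ and $4^{J-1}\le e^B$.

For the upper bound in (3.3), put

$$q'=\lfloor q/2\rfloor,\qquad T=\lfloor\sqrt n\rfloor,\qquad J=\lceil\tfrac12q'\log T\rceil .$$

For large $n$, we have $J\asymp q\log n$, $J\le B_n$ and $4^{J-1}\le T^{q'}$. It suffices to construct a $2q'$-parameter family that reproduces all the fits from $\mathcal L_J$. If $q$ is odd, add the zero penalty.

Index $\mathcal L_J$ by $\iota\in\{1,\dots,T\}^{q'}$, allowing repetitions. Let $\omega_\iota=\sum_b\lambda_b1_{I_b}$ be the corresponding weight function. By Step 3 of Section S.5, any two weights in the list have ratio at most $(4J)^k\le n^k$.

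Partition $(0,1)$ into dense Borel sets $E_\iota$. With $M=n^{k+1}$, define the magnitude penalties

$$Q_{j,\pm}(f)=\frac1{2q'}\sum_\iota M^{\pm\iota_j}\int_{E_\iota}\omega_\iota\,d|f^{(k)}|,\qquad 1\le j\le q' .$$

To select an index $\iota^*$, give $Q_{j,\pm}$ the coefficient $M^{\mp\iota_j^*}$. The ratios of these coefficients are at most $M^{2T}\le e^n$ for large $n$.

The resulting penalty is a weighted total variation. Its weight equals $\omega_{\iota^*}$ on $E_{\iota^*}$. On every other $E_\iota$, its weight is at least $M\omega_\iota/(2q')\ge\omega_{\iota^*}$. It therefore dominates the blockwise penalty with weight $\omega_{\iota^*}$.

Conversely, take $f\in\mathcal F_k$ and divide each $I_b$ into short intervals. Move the signed mass of $f^{(k)}$ in each interval to a point of $E_{\iota^*}$ in that interval. The new penalty of the modified function is at most the blockwise penalty of $f$. Since $(x-t)_+^{k-1}$ is uniformly continuous on $[0,1]^2$, the modified functions converge uniformly to $f$ as the intervals shrink.

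The two penalties therefore have the same hull $R$, and hence the same fits. Theorem 2 now gives the bound $C\rho_n(q\log n)$, with data-driven selection. ∎

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis* **24**, 246–262.

Bannick, M. S. and Simon, N. (2023). Improved convergence rates of nonparametric penalized regression under misspecified total variation. *arXiv:2308.01470*.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. *arXiv:1804.01230*.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *The Annals of Statistics* **50**, 170–196.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *The Annals of Statistics* **26**, 879–921.

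Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *The Annals of Statistics* **25**, 387–413.

Miller, P. and Hohage, T. (2022). Convergence rates for oversmoothing Banach space regularization. *Electronic Transactions on Numerical Analysis* **57**, 101–126.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics **1738**. Springer, Berlin.

Pintore, A., Speckman, P. and Holmes, C. C. (2006). Spatially adaptive smoothing splines. *Biometrika* **93**, 113–125.

Ruppert, D. and Carroll, R. J. (2000). Spatially-adaptive penalties for spline fitting. *Australian & New Zealand Journal of Statistics* **42**, 205–223.

Simon, N. and Shojaie, A. (2021). Convergence rates of nonparametric penalized regression under misspecified smoothness. *Statistica Sinica* **31**, 473–489.

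Storlie, C. B., Bondell, H. D. and Reich, B. J. (2010). A locally adaptive penalty for estimation of functions with varying roughness. *Journal of Computational and Graphical Statistics* **19**, 569–589.

Tibshirani, R. J. (2014). Adaptive piecewise polynomial estimation via trend filtering. *The Annals of Statistics* **42**, 285–323.

Wang, X., Du, P. and Shen, J. (2013). Smoothing splines with varying smoothing parameter. *Biometrika* **100**, 955–970.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics* **11**, 752–799.
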